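\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsmath,amsfonts,amsthm}
\usepackage{dsfont}

\newcommand{\ex}{\mathbb{E}}
\newcommand{\tdot}{\dot{\theta}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\Yset}{\mathcal{Y}}
\newcommand{\Gfrak}{\mathfrak{G}}
\newcommand{\Ufrak}{\mathfrak{U}}
\newcommand{\bP}{\bar{P}_{\Ufrak}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{^{\mathrm{T}}}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}

\title{A short convergence proof for pre-computing MCMC\\ on Gibbs Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The posterior distribution of a Gibbs random field involves a normalizing constant that cannot be evaluated. The pre-computing Metropolis algorithm of \citet{boland} estimates ratios of such constants from $n$ draws stored at each point of a grid. Its main theoretical guarantee is a bound on the error in the acceptance ratio, together with a resulting bound on the distance between the chain and the posterior. We give a short, self-contained proof of both. On the logarithmic scale the estimator is a sum, so the triangle inequality reduces its analysis to the variance of one sample mean. The bounds obtained are at least as sharp as the original ones, and are of order $n^{-1/2}$ on every fixed grid.
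\end{abstract}

\section{Introduction}

Gibbs random fields (GRFs), which include the Ising, autologistic and exponential random graph models, have a likelihood whose normalizing constant is out of computational reach. The Metropolis-Hastings (MH) algorithm therefore cannot be run on their posterior distribution. The exchange algorithm \citep{murray} and its noisy variant \citep{alquier} get around this by simulating from the likelihood at every iteration. \citet{boland}, hereafter BFM, move all these simulations offline, to the points of a grid of mesh $\eps$. Their Full Path estimator then multiplies importance sampling estimators along a path in the grid.

The main theorem of BFM is their Proposition 4 with its Corollary 1 (we use the numbering of the arXiv version). Their proof, the only one we know of, splits the error of a quotient into a variance, a covariance and an inverse moment term. These are bounded using a lemma on the variance of a product of independent means, after regrouping the factors that share a sample. The argument given here rests on two observations:
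\begin{itemize}
\item for the acceptance ratio: after taking logarithms, the errors of the factors add up. It no longer matters whether a factor is in the numerator or the denominator, or whether two factors are dependent. The three-term split, the product lemma and the regrouping all disappear, as does a term of order $\sqrt{\eps}$ in the bound.
\item for the chain: the approximate kernel is a contraction whatever the stored draws are. It is thus enough to bound the error of a single step started from the posterior. No perturbation theorem has to be quoted, and ergodicity of the exact chain need not be assumed.
\end{itemize}

The second idea is not ours. Contraction in total variation goes back to \citet{dobrushin}, and its use in perturbation bounds is classical \citep{seneta,mitrophanov}. The closest instance is \citet{neklyudov}, who contract an approximate MH kernel and measure its one-step error under the target. Note also that \citet{habeck} bound the expected total variation error at rate $n^{-1/2}$ when the normalizing constant is replaced by one random function $\tilde Z$, by exchanging the expectation with an integral against the posterior, as we do. Their result does not cover the Full Path estimator, which uses different samples for the two directions of a grid edge and so is not of the form $\tilde Z(\theta)/\tilde Z(\theta')$. Other pre-computing schemes, based on interpolation, are studied by \citet{park} and \citet{bazahica}.

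Section \ref{sec:alg} describes the algorithm. Section \ref{sec:theory} recalls the theorem of BFM and states the bounds from which it follows, and Section \ref{sec:conc} mentions what remains open. Complete proofs are in the Appendix.

\section{The pre-computing Metropolis algorithm}\label{sec:alg}

\subsection{Preliminary notation}

Let $\Yset$ be a finite set, $s:\Yset\to\mathbb{R}_+^d$ a vector of statistics and $\Theta\subset\mathbb{R}^d$ a bounded Borel set. Given an observation $y\in\Yset$ and a prior density $p$, the likelihood and the posterior are
$$
f(y|\theta)=\frac{q_\theta(y)}{Z(\theta)}=\frac{\exp\{\theta\T s(y)\}}{\sum_{x\in\Yset}\exp\{\theta\T s(x)\}}\,,\qquad
\pi(\theta)\propto f(y|\theta)p(\theta)\,.
$$
We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ for the total variation distance and $|\cdot|_1$ for the $\ell^1$ norm. For a mesh $\eps>0$, the constants of BFM are\footnote{BFM leave the norm in $T$ unspecified. Their inequality $|(\theta-\theta')\T s(x)|\leq\psi_1\|\theta-\theta'\|$ calls for the $\ell^1$ norm.}
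$$
\psi_1:=\max_{x,j}s_j(x)\,,\qquad T:=\sup_{\theta\in\Theta}|\theta|_1\,,\qquad
K_1:=e^{2T\psi_1}\,,\qquad K_2:=e^{\eps\psi_1}\,.
$$

\subsection{Pre-computation step}

Fix a grid $\Gfrak\subset\Theta$ of $M$ points, with the geometry used in the appendix of BFM. Two neighbours differ by $\eps$ in a single coordinate, any two grid points are joined by a path of neighbours, and each $\theta\in\Theta$ is within $\eps$ of some grid point in every coordinate. The grid point closest to $\theta$ is then at $\ell^1$ distance at most $d\eps$ from it.

At each $\tdot\in\Gfrak$, one stores $n$ independent draws $X^1_{\tdot},\ldots,X^n_{\tdot}$ from $f(\,\cdot\,|\tdot)$. We call the whole collection $\Ufrak$, and $\ex$ is the expectation over $\Ufrak$. For $t\in\Theta$, the sample mean
\begin{equation}\label{eq:R}
R_n(t,\tdot):=\frac1n\sum_{k=1}^n\exp\{(t-\tdot)\T s(X^k_{\tdot})\}
\qquad\text{satisfies}\qquad \ex R_n(t,\tdot)=\frac{Z(t)}{Z(\tdot)}\,.
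\end{equation}

\subsection{Estimator of the ratio of normalizing constants}

For $(\theta,\theta')\in\Theta^2$, let $\tdot_1,\ldots,\tdot_C$ be a shortest path of neighbours from the grid point closest to $\theta$ to the one closest to $\theta'$. Ties are broken by a fixed measurable rule, and $C=C(\theta,\theta')\in\{1,\ldots,M\}$. The \textit{Full Path} estimator is
\begin{equation}\label{eq:rho}
\rho_n(\theta,\theta'):=\frac{R_n(\theta,\tdot_1)}{R_n(\theta',\tdot_C)}\prod_{j=2}^C R_n(\tdot_{j-1},\tdot_j)\,.
\end{equation}
If every $R_n$ is replaced by its expectation, this telescopes to $Z(\theta)/Z(\theta')$. Define the exact and estimated likelihood ratios
$$
L:=\frac{q_{\theta'}(y)}{q_\theta(y)}\frac{Z(\theta)}{Z(\theta')}\,,\qquad
\bar L:=\frac{q_{\theta'}(y)}{q_\theta(y)}\rho_n(\theta,\theta')\,,
$$
and, for a proposal density $h$ on $\Theta$, the acceptance ratios
$$
a:=\frac{p(\theta')h(\theta|\theta')}{p(\theta)h(\theta'|\theta)}\,L\,,\qquad
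\bar a:=\frac{p(\theta')h(\theta|\theta')}{p(\theta)h(\theta'|\theta)}\,\bar L\,.
$$
The arguments $(\theta,\theta')$ are omitted when clear. The MH kernel $P$ proposes $\theta'\sim h(\,\cdot\,|\theta)$ and accepts it with probability $\alpha:=1\wedge a$, so that $\pi P=\pi$. The pre-computing kernel $\bP$ accepts with probability $\bar\alpha:=1\wedge\bar a$ instead. From an initial distribution $\mu$, the $i$-th state of the algorithm has law $\mu\bP^i$ given $\Ufrak$, and unconditional law $\bar\pi_i:=\ex(\mu\bP^i)$.

\section{Asymptotic analysis}\label{sec:theory}

\subsection{The bounds of Boland, Friel and Maire}

BFM work under three assumptions:
\begin{itemize}
\item \textbf{(A1)} $1/c_p\leq p(\theta)\leq c_p$ on $\Theta$, for some constant $c_p$.
\item \textbf{(A2)} $1/c_h\leq h(\theta'|\theta)\leq c_h$ on $\Theta^2$, for some constant $c_h$.
\item \textbf{(H1)} $\sup_\theta\|P^i(\theta,\cdot)-\pi\|\leq B\tau^i$ for all $i\geq0$, for some $B<\infty$ and $\tau\in(0,1)$.
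\end{itemize}
Let $p_c(\theta)$ be the probability that $C(\theta,\theta')=c$ when $\theta'\sim h(\,\cdot\,|\theta)$. Their Proposition 4 and Corollary 1 are, respectively,
\begin{align}
\ex|\bar a-a|&\leq 2c_p^2c_h^2K_1K_2^{C+2d-1}\{u_n(C)+v(\eps)\}\,,\label{eq:bfm1}\\
\lim_{i\to\infty}\|\pi-\bar\pi_i\|&\leq 2\kappa\, c_p^2c_h^2K_1\sup_{\theta\in\Theta}\sum_{c=1}^M K_2^{c+2d-1}\{u_n(c)+v(\eps)\}\,p_c(\theta)\,,\label{eq:bfm2}
\end{align}
where $\kappa:=\lambda+B\tau^\lambda/(1-\tau)$ with $\lambda:=\lceil\log(1/B)/\log\tau\rceil$, and
\begin{align*}
u_n(c)&:=\{(1+1/n)^{c-1}-1+1/n\}^{1/2}=\sqrt{c/n}+o(n^{-1/2})\,,\\
v(\eps)&:=\{1-K_2^{-4d}\}^{1/2}=2\sqrt{d\psi_1\eps}+o(\eps^{1/2})\,.
\end{align*}

BFM obtain \eqref{eq:bfm2} by inserting \eqref{eq:bfm1} into Corollary 2.3 of \citet{alquier}, and we have followed that corollary on two points. First, $\kappa$ is printed in BFM with a minus sign and no ceiling. This is a misprint, since it makes the bound negative for $B=1$. Second, BFM write $p_c$ without specifying the current state, and the supremum over $\theta$ is the one in the corollary (see also Remark \ref{rmk:rect}).

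\subsection{Convergence of the pre-computing Metropolis algorithm}

We begin with the acceptance ratio.

\begin{prop}\label{prop:ratio}
Under \textbf{(A1)} and \textbf{(A2)}, for all $(\theta,\theta')\in\Theta^2$ and $n\geq1$,
$$
\ex|\bar a-a|\leq \frac{c_p^2c_h^2K_1^{1/2}K_2^{C+2d-1}}{\sqrt n}\,.
$$
\end{prop}

Passing to the chain needs an argument of its own. The corollary of \citet{alquier} concerns noise that is redrawn at every iteration, so it controls $(\ex\bP)^i$. The pre-computing algorithm keeps the same $\Ufrak$ throughout, and its law is given by $\ex(\bP^i)$. The next result applies to this chain. Set
\begin{equation}\label{eq:w}
w(\theta,\theta'):=K_2^{d+(C-1)/2}\,,\quad
W:=\sup_{\theta\in\Theta}\int h(\theta'|\theta)w(\theta,\theta')\,\rmd\theta'\,,\quad
\eta:=\frac{1}{2c_p^2c_h^2K_1^{1/2}W}\,.
\end{equation}

\begin{prop}\label{prop:chain}
Under \textbf{(A1)} and \textbf{(A2)}, for every initial distribution $\mu$, all $i\geq0$ and $n\geq1$,
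$$
\ex\|\mu\bP^i-\pi\|\leq(1-\eta)^i+\frac{W}{\eta\sqrt n}\,.
$$
\end{prop}

\begin{cor}\label{cor}
Under \textbf{(A1)} and \textbf{(A2)}, the following limit exists and satisfies
\begin{equation}\label{eq:cor}
\lim_{i\to\infty}\|\pi-\bar\pi_i\|\leq\frac{2c_p^2c_h^2K_1^{1/2}}{\sqrt n}\sup_{\theta\in\Theta}\sum_{c=1}^M K_2^{c+2d-1}p_c(\theta)\,.
\end{equation}
Moreover \eqref{eq:bfm1} holds, and so does \eqref{eq:bfm2} for any $(B,\tau)$ satisfying \textbf{(H1)}.
\end{cor}

Because of $v(\eps)$, the right hand sides of \eqref{eq:bfm1} and \eqref{eq:bfm2} do not vanish as $n\to\infty$ on a fixed grid. BFM treat that regime separately, in their Proposition 5, without a rate. Proposition \ref{prop:ratio} and Corollary \ref{cor} provide the rate $n^{-1/2}$.

\section{Conclusion}\label{sec:conc}

The guarantees of BFM follow from the variance of a bounded sample mean, the triangle inequality on the logarithmic scale and a contraction argument. The mesh affects only the constant in front of $n^{-1/2}$. Since independence between grid points is never used, the bounds also hold if the samples at different grid points are generated from common random numbers.

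Like the original ones, our constants are exponential in $\psi_1$, and are far too large to guide the choice of $n$ for a big graph. It would be useful to have bounds in terms of the variance of $s$ near the posterior mode, and to allow an unbounded parameter space. The present argument gives neither.

\begin{thebibliography}{99}

\bibitem[Alquier et~al.(2016)]{alquier}
Alquier, P., N.~Friel, R.~Everitt, and A.~Boland (2016). Noisy Monte Carlo: convergence of Markov chains with approximate transition kernels. \textit{Statistics and Computing} 26, 29--47.

\bibitem[Bazahica et~al.(2026)]{bazahica}
Bazahica, L., A.~Avalos-Pacheco, M.~Moores, and L.~Roininen (2026). Efficient amortized Bayesian inference for Markov random fields via gradient-informed grid selection. arXiv:2603.29436.

\bibitem[Boland et~al.(2018)]{boland}
Boland, A., N.~Friel, and F.~Maire (2018). Efficient MCMC for Gibbs random fields using pre-computation. \textit{Electronic Journal of Statistics} 12, 4138--4179. arXiv:1710.04093.

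\bibitem[Dobrushin(1956)]{dobrushin}
Dobrushin, R.~L. (1956). Central limit theorem for nonstationary Markov chains. I. \textit{Theory of Probability and its Applications} 1, 65--80.

\bibitem[Habeck et~al.(2020)]{habeck}
Habeck, M., D.~Rudolf, and B.~Sprungk (2020). Stability of doubly-intractable distributions. arXiv:2004.07310.

\bibitem[Mitrophanov(2005)]{mitrophanov}
Mitrophanov, A.~Y. (2005). Sensitivity and convergence of uniformly ergodic Markov chains. \textit{Journal of Applied Probability} 42, 1003--1014.

\bibitem[Murray et~al.(2006)]{murray}
Murray, I., Z.~Ghahramani, and D.~MacKay (2006). MCMC for doubly-intractable distributions. In \textit{Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence}, 359--366.

\bibitem[Neklyudov et~al.(2019)]{neklyudov}
Neklyudov, K., E.~Egorov, and D.~Vetrov (2019). The implicit Metropolis-Hastings algorithm. arXiv:1906.03644.

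\bibitem[Park and Haran(2018)]{park}
Park, J. and M.~Haran (2018). A function emulation approach for doubly intractable distributions. arXiv:1806.07934.

\bibitem[Seneta(1988)]{seneta}
Seneta, E. (1988). Perturbation of the stationary distribution measured by ergodicity coefficients. \textit{Advances in Applied Probability} 20, 228--230.

\end{thebibliography}

\appendix
\section*{Appendix}

\paragraph{Error of the acceptance ratio}
Both Propositions rely on one Lemma.

\begin{lemma}\label{lem}
For all $(\theta,\theta')\in\Theta^2$, the ratios $L$ and $\bar L$ lie between $1/(K_1^{1/2}w)$ and $K_1^{1/2}w$, and
$$
\ex|\log\bar L-\log L|\leq w/\sqrt n\,.
$$
\end{lemma}

\begin{proof}
Subtracting a constant vector $m$ from $s$ leaves $f$ and $L$ unchanged. It also leaves $\bar L$ unchanged, since it multiplies $q_{\theta'}(y)/q_\theta(y)$ by $\exp\{(\theta-\theta')\T m\}$ and divides $\rho_n$ by the same number. Keeping the values of $\psi_1$, $K_1$ and $K_2$, we may thus assume $|s_j|\leq\psi_1/2$ for all $j$.

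Consider one factor $R_n=R_n(t,\tdot)$ of \eqref{eq:rho}. Its summands lie in $[1/b,b]$ for any $b\geq\exp(\psi_1|t-\tdot|_1/2)$, and hence so do $R_n$ and $\ex R_n$. We take $b=K_2^{d/2}$ for the two end factors and $b=K_2^{1/2}$ for the other $C-1$. These values of $b$ have product $w$, and $q_{\theta'}(y)/q_\theta(y)\in[K_1^{-1/2},K_1^{1/2}]$. This proves the first claim.

On $[1/b,b]$ the logarithm is $b$-Lipschitz, and a random variable has standard deviation at most half the length of the interval (Popoviciu's inequality). Therefore
$$
\ex|\log R_n-\log\ex R_n|\leq b\sqrt{\mathrm{var}\,R_n}\leq b\,\frac{b-1/b}{2\sqrt n}=\frac{b^2-1}{2\sqrt n}\,.
$$
Now $\log\bar L-\log L$ is the sum of the terms $\pm(\log R_n-\log\ex R_n)$ over the $C+1$ factors. By the triangle inequality,
$$
\sqrt n\,\ex|\log\bar L-\log L|\leq K_2^d-1+\frac{C-1}{2}(K_2-1)\leq K_2^d\Big(1+\frac{C-1}{2}\log K_2\Big)\leq w\,,
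$$
where we used $K_2-1\leq K_2\log K_2\leq K_2^d\log K_2$ and then $1+x\leq e^x$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ratio}]
By the mean value theorem, \textbf{(A1)}, \textbf{(A2)} and Lemma \ref{lem},
$$
\ex|\bar a-a|\leq c_p^2c_h^2\,\ex\big\{\max(L,\bar L)\,|\log\bar L-\log L|\big\}\leq c_p^2c_h^2K_1^{1/2}w^2/\sqrt n\,,
$$
and $w^2=K_2^{C+2d-1}$.
\end{proof}

\paragraph{Convergence of the chain}

\begin{proof}[Proof of Proposition \ref{prop:chain}]
We first show that $\bP$ is a contraction for every $\Ufrak$. By \textbf{(A1)}, \textbf{(A2)} and the lower bound on $\bar L$, the density of an accepted move satisfies
$$
h(\theta'|\theta)\bar\alpha(\theta,\theta')=\min\Big\{h(\theta'|\theta),\,h(\theta|\theta')\frac{p(\theta')}{p(\theta)}\bar L\Big\}
\geq\frac{p(\theta')}{c_pc_hK_1^{1/2}w(\theta,\theta')}\,.
$$
Also $\int p(\theta')w(\theta,\theta')\,\rmd\theta'\leq c_pc_hW$ for every $\theta$, because $p(\theta')\leq c_pc_h\,h(\theta'|\theta)$. By Jensen's inequality for $x\mapsto1/x$ under $p$, any two measures $\bP(\theta_1,\cdot)$ and $\bP(\theta_2,\cdot)$ therefore have common mass at least
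$$
\frac{1}{c_pc_hK_1^{1/2}}\int\frac{p(\theta')\,\rmd\theta'}{w(\theta_1,\theta')+w(\theta_2,\theta')}
\geq\frac{1}{c_pc_hK_1^{1/2}}\cdot\frac{1}{2c_pc_hW}=\eta\,.
$$
So for each Borel set $A$, the function $\bP(\cdot,A)$ takes its values in an interval of length $1-\eta$. Integrating it against the difference of two probability measures $\nu$ and $\nu'$ gives
\begin{equation}\label{eq:contr}
\|\nu\bP-\nu'\bP\|\leq(1-\eta)\|\nu-\nu'\|\,.
\end{equation}
Hence $\|\mu\bP^{i+1}-\pi\|\leq(1-\eta)\|\mu\bP^i-\pi\|+\|\pi\bP-\pi\|$ and, by induction,
\begin{equation}\label{eq:iter}
\|\mu\bP^i-\pi\|\leq(1-\eta)^i+\|\pi\bP-\pi\|/\eta\,.
\end{equation}

It remains to bound the last term. Since $\pi=\pi P$,
$$
\pi\bP(A)-\pi(A)=\iint\pi(\theta)h(\theta'|\theta)(\bar\alpha-\alpha)\{\mathds{1}_A(\theta')-\mathds{1}_A(\theta)\}\,\rmd\theta'\rmd\theta\,.
$$
The map $x\mapsto1\wedge e^x$ is $1$-Lipschitz, so $|\bar\alpha-\alpha|\leq|\log\bar L-\log L|$. Lemma \ref{lem} yields
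\begin{equation}\label{eq:step}
\ex\|\pi\bP-\pi\|\leq\frac{1}{\sqrt n}\iint\pi(\theta)h(\theta'|\theta)w(\theta,\theta')\,\rmd\theta'\rmd\theta\leq\frac{W}{\sqrt n}\,.
\end{equation}
Taking expectations in \eqref{eq:iter} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{eq:contr}, $\|\bar\pi_{i+1}-\bar\pi_i\|\leq(1-\eta)^i$, so the limit exists. Since $\|\bar\pi_i-\pi\|\leq\ex\|\mu\bP^i-\pi\|$, Proposition \ref{prop:chain} bounds it by $2c_p^2c_h^2K_1^{1/2}W^2/\sqrt n$. Jensen's inequality gives $W^2\leq\sup_\theta\sum_cK_2^{c+2d-1}p_c(\theta)$, which proves \eqref{eq:cor}.

Finally, $K_1\geq1$, $u_n(c)\geq n^{-1/2}$ and $v(\eps)\geq0$. Also $\kappa\geq1$: \textbf{(H1)} at $i=0$ forces $B\geq1$, so either $\lambda\geq1$, or $\lambda=0$ and $\kappa=B/(1-\tau)$. Thus Proposition \ref{prop:ratio} implies \eqref{eq:bfm1}, and \eqref{eq:cor} implies \eqref{eq:bfm2}.
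\end{proof}

\begin{rmk}[On rectangular grids]\label{rmk:rect}
If $\Gfrak$ is rectangular, then $(C-1)\eps=|\tdot_1-\tdot_C|_1\leq2T$, so $K_2^d\leq w\leq K_1^{1/2}K_2^d$. The bound \eqref{eq:cor} is then at most $2c_p^2c_h^2K_1^{3/2}K_2^{2d}/\sqrt n$, which stays bounded as $\eps\downarrow0$. We also have $Ww\leq K_1^{1/2}w^2$. Stopping at the first inequality of \eqref{eq:step} then shows that \eqref{eq:bfm2} remains true with the supremum over $\theta$ replaced by the average over $\theta\sim\pi$.
\end{rmk}

\begin{rmk}[On the other estimators of BFM]
The One Pivot and Direct Path estimators are of the form \eqref{eq:rho} with one or two grid points, which need not be neighbours. They have at most three factors, and $b=K_1^{1/2}$ is valid for each. Since $3(K_1-1)/2\leq K_1^{3/2}$, Lemma \ref{lem} and Proposition \ref{prop:chain} hold for them with $w=W=K_1^{3/2}$.
\end{rmk}

\end{document}
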